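# A quantum ciphertext can unlock bound information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice, Bob, and Eve hold many independent samples of classical random variables $X$, $Y$, and $Z$. Alice wants to use her samples as a one-time pad: she sends one ciphertext, which Bob must be able to decode and which must tell Eve nothing if she captures it. We ask whether it ever helps to make the ciphertext quantum when the pad is classical, and we prove that it does. There are sources with ternary $X$ and $Y$ from which unlimited two-way public discussion distills no key, yet a quantum ciphertext, with no discussion at all, carries secret messages at a positive (though small) rate. We then allow classical discussion before the ciphertext is sent, and we treat all finite erasure sources, in which Eve sees either the pair $(X,Y)$ or an erasure symbol. For these, the rate is positive exactly when the intrinsic information is positive. This equivalence does not extend to all sources: we show that the bound information of Pauwels, Gisin, and Renner cannot protect even one bit with a quantum ciphertext.

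---

*Introduction*—We prove that classical correlations that are useless for every classical key-agreement protocol can still serve as a one-time pad, provided that the ciphertext is quantum. The setting is the quantum one-time pad [1–3]. Three parties share many copies of a state $\rho_{ABE}$, and Alice turns her systems and a message into a ciphertext such that

1. Bob recovers the message if the ciphertext reaches him, and
2. Eve learns essentially nothing if it reaches her instead.

Sharma, Wakakuwa, and Wilde [1] showed that the optimal rate is $I(A;B|E)$ when Bob can use Eve's systems as well as his own. In their supplementary material, following Brandão and Oppenheim [3], they also treat a Bob who holds only $B$. For an arbitrary mixed $\rho_{ABE}$, the optimal rate is then

$$
C_q^{\to}=\sup_{\mathcal N_{A\to UV}}\big[I(U;B|V)-I(U;E|V)\big]. \tag{1}
$$

Both results apply when the state is a probability distribution $p_{XYZ}$, which we call a source. The first then gives $I(X;Y|Z)$, which a classical ciphertext already attains [4]. The second has the form of the one-way key rate $S^{\to}$ of Ahlswede and Csiszár [4], except that $U$ and $V$ may be quantum. Does this freedom matter when nothing that the parties share is quantum?

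We compare with the strongest classical benchmark, the key rate $S$ under unlimited two-way public discussion [4, 5]. It is at most the intrinsic information [6],

$$
I(X;Y{\downarrow}Z)=\inf_{Z\to J}I(X;Y|J),
$$

where the infimum is over classical channels applied to $Z$. A source with $S=0<I(X;Y{\downarrow}Z)$ has *bound information*. Gisin and Wolf [7] conjectured that such sources exist, and Pauwels, Gisin, and Renner [8] recently found one.

We give sources with $S=0<C_q^{\to}$. Their bound information is released by a public quantum message, which by itself can convey no secret. To our knowledge, no such separation was known. For erasure sources we also decide exactly when secrecy is possible if classical discussion may precede the quantum ciphertext. The closest earlier work is that of Gohari, Günlü, and Kramer [9]. They placed the classical threshold for the erasure probability between a minimum over all cycles in the matrix $p_{XY}$ and a minimum over $2\times2$ cycles. We show that the quantum threshold equals the first. The classical threshold equals the second up to a factor that depends only on the alphabet sizes.

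Quantum messages are known to help in related settings. Public quantum communication is tied to superactivation for quantum states and channels [10]. The recent superactivation of private capacity [12] reflects the failure of the less-noisy order to survive a quantum reference system [11, 13]. In those results the resource is itself quantum and the zero rates concern one-way protocols. Quantum data locking [14] stretches a classical key, but only under a secrecy criterion weaker than the one used here.

The idea behind our scheme is that a quantum ciphertext turns an advantage in *ruling out* a hypothesis into secrecy. Alice maps $k$ possible values of her data to the vertices of a regular simplex, and she encodes a bit by tilting her vertex slightly out of the simplex's span, in one of two opposite directions. If all $k$ values are equally likely, the average state does not depend on the bit. However, any $k-1$ vertices are linearly independent. As a result, someone who can rule out a single value learns as much about the bit, to leading order, as someone who knows the value exactly. For $k=3$ these signals are Shor's lifted trines [15], and the leading order is a logarithmic singularity of the kind used by Siddhu [16].

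We first define the task and sketch the coding scheme. We then treat erasure sources, give the separation, and show a limit on the effect. Full proofs are in the supplementary material.

*One-time pad with a quantum ciphertext*—Alphabets and quantum systems are finite, and logarithms are base two. In an $(n,M,\varepsilon,\delta)$ protocol, Alice, Bob, and Eve receive $X^n$, $Y^n$, and $Z^n$, drawn i.i.d. from $p_{XYZ}$. Alice and Bob may first hold an authenticated classical discussion, using private randomness and finitely many rounds. Its transcript $F$ is public. Alice then takes a message $m\in\{1,\dots,M\}$ and sends a system $A'$ in a state $\tau^m_{X^n,F}$. Bob applies a measurement $\{\Lambda^m_{Y^n,F}\}_m$. For every $m$ we require

$$
\mathbb E\operatorname{Tr}\{\Lambda^m_{Y^n,F}\,\tau^m_{X^n,F}\}\ge1-\varepsilon,
\qquad
\tfrac12\big\|\omega^m_{A'Z^nF}-\sigma_{A'Z^nF}\big\|_1\le\delta. \tag{2}
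$$

Here $\omega^m$ is Eve's state if she captures $A'$, and $\sigma$ does not depend on $m$.

Let $C_q$ be the supremum of the rates $\frac1n\log M$ achievable with $\varepsilon,\delta\to0$. Without the discussion, the capacity is $C_q^{\to}$ of (1). If $A'$ must be classical, the two capacities become $S$ and $S^{\to}$, because a key encrypts a message and a random secret message is a key. The discussion has to end before $A'$ is sent, since otherwise quantum key distribution would work with no source at all. With this restriction, Lemma 6 gives

$$
\max\{S,C_q^{\to}\}\le C_q\le I(X;Y{\downarrow}Z). \tag{3}
$$

*Achievability from an advantage in exclusion*—Fix $k\ge2$. Let $|\phi_i\rangle$, $i\in\mathbb Z_k$, be unit vectors with pairwise inner products $-1/(k-1)$, and let $|0\rangle$ be a unit vector orthogonal to them. If Alice holds the label $i$, she encodes a uniformly random sign $U=u$ into a system $V$ as

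$$
|\psi_i^u\rangle=\sqrt{1-\theta}\,|\phi_i\rangle+u\sqrt\theta\,|0\rangle. \tag{4}
$$

As an illustration, let $(X,Y)$ be uniform on the unequal pairs in $\mathbb Z_3^2$. Let Eve see the pair with probability $1/2$ and an erasure otherwise. The channel from $X$ to $Y$ contracts mutual information by at least a factor of two (Fact 3), so $S^{\to}=0$. Now use (4) with $k=3$, label $X$, and $\theta=1/9$. Given $Y$, Bob's two states have nonzero eigenvalues $(\frac23,\frac13)$, and their average has eigenvalues $(\frac23,\frac29,\frac19)$. Eve gains $h_2(\frac19)$ bits when she sees the pair and nothing otherwise, where $h_2$ is the binary entropy. Hence

$$
C_q^{\to}\ge\tfrac13h_2(\tfrac13)-\tfrac12h_2(\tfrac19)>0.054 .
$$

Two-way discussion does distill a key from this source, so we will need a different one to beat $S$.

In general, suppose that Alice holds a label $I\in\mathbb Z_k\cup\{\perp\}$, where $\perp$ marks a discarded sample. A party who observes $T$ and must name an element of $\mathbb Z_k$ that is *not* the label fails, at best, with probability

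$$
P_{\rm ex}(T)=\sum_t\min_{i\in\mathbb Z_k}\Pr[I=i,T=t].
$$

Lemma 5 shows that (4) gives a positive rate for small $\theta$ whenever Eve's failure probability is more than $k$ times Bob's. One classical message from Bob amplifies a gap between the two exponentially, which makes the factor $k$ irrelevant.

To state the result, call $(x_l,y_l)_{l\in\mathbb Z_k}$ a *cycle* if $k\ge2$, the $x_l$ are distinct, and the $y_l$ are distinct.

**Theorem 1.** *Let $p_{XYZ}$ be any finite source. If some cycle satisfies*

$$
\sum_z\prod_{l\in\mathbb Z_k}p(x_l,y_l,z)^{1/k}>\prod_{l\in\mathbb Z_k}p(x_{l+1},y_l)^{1/k}, \tag{5}
$$

*then $C_q>0$. The discussion can be a single message from Bob.*

In the protocol, each party keeps only those blocks that run periodically through its side of the cycle, and Alice's label is her starting point. Bob can rule out the label that is one step ahead of his own starting point. The two sides of (5) bound the exponential decay of Eve's and Bob's failure probabilities. For $k=2$ this is the swapping construction of [9], a form of advantage distillation [5], and a classical ciphertext then suffices. The gain comes from longer cycles.

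*Erasure sources*—We call $p_{XYZ}$ an *erasure source* if $Z$ always equals either $(X,Y)$ or a symbol "?". The probability of erasure may depend on $(X,Y)$. Write $e(x,y)=p(x,y,?)$.

**Theorem 2.** *For a finite erasure source, the following are equivalent.*

1. *$C_q>0$.*
2. *$I(X;Y{\downarrow}Z)>0$.*
3. *No matrix $r$ of rank at most one satisfies $e(x,y)\le r(x,y)\le p(x,y)$ for all $x,y$.*
4. *Some cycle satisfies $\prod_l e(x_l,y_l)>\prod_l p(x_{l+1},y_l)$.*

So a quantum ciphertext, preceded by discussion, extracts secrecy from every erasure source that has bound information.

Suppose now that $p_{XY}$ has full support, $|\mathcal X|,|\mathcal Y|\ge2$, and the erasure probability is a constant $\lambda$. Define

$$
\lambda_1=\min_{\text{cycles}}\ \prod_l\left[\frac{p(x_{l+1},y_l)}{p(x_l,y_l)}\right]^{1/k},
$$

and let $\lambda_2$ be the same minimum restricted to $k=2$. It is known that $S=0$ for $\lambda\le\lambda_1$ [6, 9] and that $S>0$ for $\lambda>\lambda_2$ [9]. Theorem 2 and Lemma 7 give

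$$
C_q>0\iff\lambda>\lambda_1,
\qquad
S=0\ \text{ if }\ \lambda\le\frac{\lambda_2}{(|\mathcal X|-1)(|\mathcal Y|-1)}. \tag{6}
$$

*Unlocking bound information*—The ratio $\lambda_2/\lambda_1$ is unbounded already for ternary alphabets. For $0<t<1$, let

$$
p(x,y)=\frac1{3(1+t+t^2)}
\begin{pmatrix}1&t&t^2\\ t^2&1&t\\ t&t^2&1\end{pmatrix}_{xy}. \tag{7}
$$

**Theorem 3.** *For the source (7) with constant erasure probability $\lambda$:*

1. *$S=0$ if $\lambda\le t^{3/2}/4$.*
2. *$C_q>0$ if and only if $\lambda>t^2$.*
3. *$C_q^{\to}>0$ if $\lambda\ge9t^2$.*

*If $9t^2<\lambda<t^{3/2}/4$, then $S=0<C_q^{\to}$ also holds for every sufficiently close source on the same alphabets.*

For example, $t=1/25$ and $\lambda=1/500$ give $S=0<C_q$. The values $t=10^{-4}$ and $\lambda=10^{-7}$ give $S=0<C_q^{\to}$. In the latter case a string of unentangled qutrits, sent once, does what no amount of classical discussion can do. The rates that our argument certifies are very small. Treating many samples as one gives sources with $S=0$ and arbitrarily large $C_q^{\to}$.

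*Bound information that stays bound*—The source of [8] has

$$
p_{XY}=\frac1{18}\begin{pmatrix}5&4\\4&5\end{pmatrix}.
$$

A hidden sign $L$ equals $+1$ if $X=Y=0$, equals $-1$ if $X=Y=1$, and is uniform otherwise. Eve receives $Z=L$ with probability $1/2$, and $Z=0$ otherwise. The intrinsic information is positive [8]. This is not an erasure source in our sense, because Eve never sees the whole pair.

**Theorem 4.** *For this source, every $(n,M,\varepsilon,\delta)$ protocol with $M\ge2$ satisfies $2\varepsilon+\sqrt{2\delta}\ge1$. In particular, $C_q=0$.*

The proof uses the method of matching the first two moments of an estimator, due to Zhu and Wang [19] and applied to two-way key distillation by Sun, Bhatti, and Elkouss [20].

*Conclusion*—On classical states, the one-time pad rate (1) does not reduce to its classical counterpart, and it can be positive even when the two-way key rate vanishes. Bound information therefore comes in two kinds, according to whether a quantum ciphertext can release it. For erasure sources, with discussion allowed beforehand, it always can. We have not computed the capacities of these sources, and we have not characterized $C_q>0$ for general sources. It would also be interesting to know whether the separation survives if Bob must measure each signal separately.

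---

# Supplementary material

## A. Preliminaries

For a positive semidefinite operator $\sigma$ of any trace, let $H(\sigma)=-\operatorname{Tr}\{\sigma\log\sigma\}$. This function is additive over direct sums. Note also that $I(X;Y|J)=0$ exactly when, for each $j$, the matrix $[p(x,y,j)]_{x,y}$ has rank at most one. We use four known facts.

**Fact 1 (coding [1, 21, 22]).** Let $U$ be a random variable independent of the source, and let $V$ be prepared in a state determined by $(U,X)$. Then $C_q^{\to}\ge I(U;VY)-I(U;VZ)$.

This is a special case of (1). It is also the wiretap coding theorem for the classical–quantum channels $U\to VY$ and $U\to VZ$. Alice picks a codeword and prepares one signal for each sample.

**Fact 2 (public discussion [4, 5]).** The transcript of a discussion satisfies $\Pr[F=f|x^n,y^n]=a_f(x^n)b_f(y^n)$ for some nonnegative functions $a_f,b_f$. If $(X^n,Y^n,J^n)$ is i.i.d. and independent of the parties' private randomness, then $I(X^n;Y^n|J^nF)\le nI(X;Y|J)$.

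**Fact 3 (contraction [23]).** For a classical channel $W$, let

$$
\eta(W)=1-\min_{s,s'}\sum_j\min\{W(j|s),W(j|s')\}.
$$

Then $D(WP\|WP')\le\eta(W)D(P\|P')$ for all distributions $P,P'$, and the same holds for the $\chi^2$ divergence. Consequently, if $W$ maps $T$ to $J$, then $I(U;J)\le\eta(W)I(U;T)$ for every classical Markov chain $U-T-J$.

**Fact 4 (less-noisy bound [9, 18]; see also [8, Eq. (8)]).** Let $J$ be produced from $(X,Y)$ by a channel, with $I(X;Y|J)=0$. Suppose that Eve's channel is less noisy than this channel, meaning that $I(U;Z)\ge I(U;J)$ for every distribution of a classical $U$ and the input pair. Then $S=0$.

## B. Achievability from an advantage in exclusion

For $w\in\mathbb R_{\ge0}^k$, define

$$
\Gamma(w)=\frac{k^2}{\sum_i1/w_i},
$$

with $\Gamma(w)=0$ if some $w_i=0$. Then

$$
k\min_iw_i\le\Gamma(w)\le k^2\min_iw_i. \tag{B1}
$$

For a label $I\in\mathbb Z_k\cup\{\perp\}$ and a classical observation $T$, put $w^t_i=\Pr[I=i,T=t]$ and $\Gamma(T)=\sum_t\Gamma(w^t)$.

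**Lemma 5.** *Let $I\in\mathbb Z_k\cup\{\perp\}$ be a function of $X$. If $\Gamma(Z)>\Gamma(Y)$, then $C_q^{\to}>0$. In particular, this holds if $P_{\rm ex}(Z)>kP_{\rm ex}(Y)$.*

*Proof.* Let $U$ be an independent uniform sign. Alice prepares $|\psi_I^U\rangle$ from (4) if $I\ne\perp$. Otherwise she prepares a fixed state orthogonal to all of these signals. For $w\in\mathbb R^k_{\ge0}$, define

$$
\sigma^\pm=\sum_iw_i|\psi_i^\pm\rangle\langle\psi_i^\pm|,
\qquad
\chi(w)=H\!\left(\tfrac12\sigma^++\tfrac12\sigma^-\right)-H(\sigma^+).
$$

The reflection $|0\rangle\mapsto-|0\rangle$ exchanges $\sigma^+$ and $\sigma^-$, so they have equal entropy. The contribution of $I=\perp$ does not depend on $U$. Additivity over direct sums therefore gives $I(U;VT)=\sum_t\chi(w^t)$ for $T\in\{Y,Z\}$.

We claim that for fixed $w$, as $\theta\to0$,

$$
\chi(w)=\Big(\sum_iw_i-\Gamma(w)\Big)\,\theta\log\frac1\theta+O(\theta). \tag{B2}
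$$

Let $P=\sum_iw_i|\phi_i\rangle\langle\phi_i|$. The cross terms cancel in the average of $\sigma^+$ and $\sigma^-$, which equals $(1-\theta)P+\theta(\sum_iw_i)|0\rangle\langle0|$. Its entropy is

$$
H(P)+\Big(\sum_iw_i\Big)\theta\log\frac1\theta+O(\theta). \tag{B3}
$$

The nonzero eigenvalues of $\sigma^+$ are those of the Gram matrix

$$
G_\theta=(1-\theta)G_0+\theta aa^{\mathsf T},
\qquad a_i=\sqrt{w_i},\quad (G_0)_{ij}=a_ia_j\langle\phi_i|\phi_j\rangle,
$$

whose indices range over the support of $w$. Likewise $H(G_0)=H(P)$. Up to scale, the only linear relation among the $|\phi_i\rangle$ is $\sum_i|\phi_i\rangle=0$.

If some $w_i=0$, then $G_0$ is positive definite. Hence $H(G_\theta)=H(P)+O(\theta)$, and (B2) follows from (B3).

If all $w_i>0$, then the kernel of $G_0$ is spanned by the vector with entries $v_i=1/\sqrt{w_i}$. By first-order perturbation theory for a simple eigenvalue, the zero eigenvalue moves to

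$$
\theta\,\frac{(a^{\mathsf T}v)^2}{v^{\mathsf T}v}+O(\theta^2)=\theta\,\Gamma(w)+O(\theta^2).
$$

The other eigenvalues move by $O(\theta)$ and stay bounded away from zero. Thus $H(\sigma^+)=H(P)+\Gamma(w)\,\theta\log\frac1\theta+O(\theta)$, and (B2) again follows.

Since $\sum_{t,i}w_i^t=\Pr[I\ne\perp]$ for both observations, (B2) yields

$$
I(U;VY)-I(U;VZ)=\big[\Gamma(Z)-\Gamma(Y)\big]\,\theta\log\frac1\theta+O(\theta).
$$

This is positive for small $\theta>0$, and Fact 1 gives the first statement. The second follows from (B1). ∎

*Proof of Theorem 1.* Let $\alpha$ and $\beta$ be the left and right sides of (5), so that $\alpha>\beta\ge0$. Take $n$ divisible by $k$. With subscripts read modulo $k$, define

$$
\mathbf x_i=(x_{i+1},\dots,x_{i+n}),\qquad
\mathbf y_i=(y_{i+1},\dots,y_{i+n}),\qquad i\in\mathbb Z_k.
$$

The $\mathbf x_i$ are distinct, as are the $\mathbf y_i$.

Divide the samples into blocks of length $n$. For each block, Bob announces $F=1$ if $Y^n$ is one of the $\mathbf y_j$, and $F=0$ otherwise. Alice sets $I=i$ if $F=1$ and $X^n=\mathbf x_i$, and $I=\perp$ otherwise. The blocks are i.i.d. samples of a new source $(X^nF,Y^nF,Z^nF)$. By Lemma 5, it suffices to find $n$ with

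$$
P_{\rm ex}(Z^nF)>kP_{\rm ex}(Y^nF). \tag{B4}
$$

On seeing $\mathbf y_j$, Bob can name the label $j+1$. Each residue modulo $k$ occurs $n/k$ times in a block, so

$$
P_{\rm ex}(Y^nF)\le\sum_jp^n(\mathbf x_{j+1},\mathbf y_j)=k\beta^n. \tag{B5}
$$

For Eve, we keep only the event that the two starting points agree:

$$
P_{\rm ex}(Z^nF)\ge\sum_{z^n}\min_ip^n(\mathbf x_i,\mathbf y_i,z^n). \tag{B6}
$$

We bound this sum by a change of measure, as in the analysis of error exponents for exclusion [17]. Put $g(z)=\prod_lp(x_l,y_l,z)^{1/k}$, and let $q=g/\alpha$, which is a probability distribution. On the support of $q^n$,

$$
p^n(\mathbf x_i,\mathbf y_i,z^n)=\alpha^nq^n(z^n)\,2^{\Delta_i(z^n)},
\qquad
\Delta_i(z^n)=\sum_{s=1}^n\log\frac{p(x_{i+s},y_{i+s},z_s)}{g(z_s)}.
$$

Under $q^n$, each $\Delta_i$ is a sum of independent bounded terms. Its mean is zero, because $\sum_l\log[p(x_l,y_l,z)/g(z)]=0$ whenever $q(z)>0$. Its variance is at most $cn$ for a constant $c>0$. By Chebyshev's inequality and the union bound, with $q^n$-probability at least $1/2$, all $k$ of the $\Delta_i$ are at least $-\sqrt{2kcn}$. Hence

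$$
P_{\rm ex}(Z^nF)\ge\tfrac12\,\alpha^n\,2^{-\sqrt{2kcn}}.
$$

Since $\alpha>\beta$, this bound and (B5) imply (B4) for large $n$. A positive rate per block is a positive rate per sample, and Bob can make all of his announcements in one message. ∎

## C. Optimality for erasure sources

**Lemma 6.** *Every finite source satisfies $C_q\le I(X;Y{\downarrow}Z)$.*

*Proof.* We add the transcript to the converse argument of [1]. Fix a channel $Z\to J$. The secrecy condition in (2) continues to hold with $J^n$ in place of $Z^n$. Let the message $\hat M$ be uniform. Fano's inequality and the continuity of conditional entropy [24] give

$$
(1-\varepsilon-\delta)\log M\le I(\hat M;A'FY^nJ^n)-I(\hat M;A'FJ^n)+O(1),
$$

where the $O(1)$ term is bounded by an absolute constant. The difference on the right is

$$
I(\hat M;Y^n|A'FJ^n)\le I(\hat MA';Y^n|FJ^n)\le I(X^n;Y^n|FJ^n)\le nI(X;Y|J).
$$

The first inequality is strong subadditivity. The second holds because $\hat MA'$ is prepared from $X^n$ and $F$. The third is Fact 2. Divide by $n$, take the limit, and minimize over the channel. ∎

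*Proof of Theorem 2.* Lemma 6 gives $1\Rightarrow2$. Theorem 1 gives $4\Rightarrow1$, on keeping only the term $z={?}$ in (5).

For $2\Rightarrow3$, suppose that $e\le r\le p_{XY}$ with $r$ of rank at most one. Define $J$ from $Z$ by keeping "?" and by replacing an observed pair $(x,y)$ with "?" with probability

$$
\frac{r(x,y)-e(x,y)}{p(x,y)-e(x,y)}.
$$

Pairs for which the denominator vanishes are never observed. Then $\Pr[X=x,Y=y,J={?}]=r(x,y)$, and every other value of $J$ determines $(X,Y)$. So $I(X;Y|J)=0$, and statement 2 fails.

For $3\Rightarrow4$, suppose that statement 4 fails. We construct $r$ by a duality argument like the one used in [9] for constant erasure probability. Fix $\gamma>0$, and form a directed graph on the disjoint union of $\mathcal X$ and $\mathcal Y$ with

- an arc $y\to x$ of length $\log(p(x,y)+\gamma)$ for every pair, and
- an arc $x\to y$ of length $-\log e(x,y)$ whenever $e(x,y)>0$.

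A simple directed cycle $x_0\to y_0\to x_1\to\dots\to y_{k-1}\to x_0$ has length

$$
\sum_l\log\big(p(x_{l+1},y_l)+\gamma\big)-\sum_l\log e(x_l,y_l).
$$

This is nonnegative for $k=1$ because $e\le p_{XY}$, and for $k\ge2$ by assumption. So we can define $\pi(v)$ as the least length of a walk ending at the vertex $v$, counting the empty walk as having length zero. For each arc $u\to v$, the difference $\pi(v)-\pi(u)$ is at most the length of the arc. The rank-one matrix $r_\gamma(x,y)=2^{\pi(x)-\pi(y)}$ therefore satisfies

$$
e(x,y)\le r_\gamma(x,y)\le p(x,y)+\gamma.
$$

These matrices are bounded as $\gamma\to0$, so they have a limit point $r$. It has rank at most one and satisfies $e\le r\le p_{XY}$. Thus statement 3 fails. ∎

## D. A proof of the converse for classical ciphertexts

**Lemma 7.** *Let $p_{XY}$ have full support, with $|\mathcal X|,|\mathcal Y|\ge2$, and put $N=(|\mathcal X|-1)(|\mathcal Y|-1)$. The erasure source with constant erasure probability $\lambda\le\lambda_2/N$ has $S=0$.*

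*Proof.* We construct a variable $J$ for Fact 4. Consider a $2\times2$ block $R=\{x,x'\}\times\{y,y'\}$, labeled so that

$$
\mu_R=\sqrt{\frac{p(x,y')\,p(x',y)}{p(x,y)\,p(x',y')}}\le1 .
$$

By definition, $\mu_R\ge\lambda_2$. Let $r_R$ be the restriction of $p_{XY}$ to $R$, with the entries at $(x,y)$ and $(x',y')$ multiplied by $\mu_R$ and with zeros outside $R$. Then $r_R$ has rank one, and $\lambda_2\,p\le r_R\le p$ on $R$.

Each pair $(x,y)$ lies in exactly $N$ blocks, so $\frac1N\sum_Rr_R\le p_{XY}$. Define a channel $W$ that, on input $(x,y)$, outputs $J=R$ with probability $r_R(x,y)/(Np(x,y))$ and outputs $J=(x,y)$ with the remaining probability. Each matrix $[p(x,y,j)]_{x,y}$ has rank at most one, so $I(X;Y|J)=0$.

Any two input pairs lie in a common block, and each of them produces that block with probability at least $\lambda_2/N$. Hence $\eta(W)\le1-\lambda_2/N\le1-\lambda$. For every classical $U$ and every input distribution, Fact 3 gives

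$$
I(U;J)\le(1-\lambda)\,I(U;XY)=I(U;Z).
$$

Fact 4 now gives $S=0$. ∎

*Proof of Theorem 3.* Let $s=1+t+t^2$. Then $p(x,y)=t^{[y-x]}/(3s)$, where $[\cdot]\in\{0,1,2\}$ is the residue modulo 3.

*Statement 1.* The ratio $p(x',y)p(x,y')/(p(x,y)p(x',y'))$ equals $t^d$, where

$$
d=[y-x']+[y'-x]-[y-x]-[y'-x'].
$$

This integer is divisible by 3 and has absolute value at most 4, so $|d|\le3$. Thus $\lambda_2\ge t^{3/2}$, and Lemma 7 applies with $N=4$.

*Statement 2.* If $\lambda>t^2$, then the cycle $x_l=y_l=l$, $l\in\mathbb Z_3$, satisfies statement 4 of Theorem 2. If $\lambda\le t^2$, then the constant matrix $t^2/(3s)$ lies between $\lambda p_{XY}$ and $p_{XY}$, so statement 3 of Theorem 2 fails.

*Statement 3.* Apply Lemma 5 with $k=3$ and $I=X$. Each of Bob's three vectors $w^y$ is a permutation of $(1,t,t^2)/(3s)$, so $\Gamma(w^y)=3t^2/s^2$. For Eve, only the erasure symbol contributes, with $w^?=(\lambda/3)(1,1,1)$. Therefore

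$$
\Gamma(Y)=\frac{9t^2}{s^2}<9t^2\le\lambda=\Gamma(Z).
$$

*Stability.* Let $9t^2<\lambda<t^{3/2}/4$, and let $p'$ be a source close to $p$. The inequality $C_q^{\to}>0$ persists, because for fixed $\theta$ the rate in Fact 1 is continuous in the source.

For $S=0$, we first make the channel to $J$ strictly positive. Choose $\kappa<1$ and $\lambda'$ with $\lambda<\lambda'<\kappa t^{3/2}/4$. Let $K$ be the $3\times3$ matrix with entries $(1-\gamma)\delta_{ij}+\gamma/3$, and let $E_{xy}$ be the matrix units. Expand

$$
p'_{XY}=\frac\kappa4\sum_RKr_RK+\sum_{x,y}c_{xy}KE_{xy}K,
$$

where the $r_R$ are those built from $p$ in Lemma 7. The coefficients $c_{xy}$ are continuous in $(p',\gamma)$ and positive at $(p,0)$. So we can fix a small $\gamma>0$ such that, for all $p'$ near $p$, every term is a rank-one matrix with strictly positive entries. Dividing the terms entrywise by $p'_{XY}$ defines a strictly positive channel $W'$ to a variable $J$ with $I(X;Y|J)=0$. This channel is continuous in $p'$, and $\eta(W')\le1-\lambda'$ if $\gamma$ and the neighborhood are small enough.

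For a channel $W$, an input distribution $P$, and a real unit vector $\xi$ whose entries sum to zero, let

$$
\chi^2_W(P,\xi)=\sum_j\frac{(W\xi)_j^2}{(WP)_j}\in[0,\infty],
$$

with $0/0=0$. This function is lower semicontinuous in $(W,P,\xi)$, and it is finite and continuous where $W$ is strictly positive.

At $p'=p$, Eve's channel has $\chi^2_{\rm Eve}=(1-\lambda)\chi^2_{\rm id}$, while Fact 3 gives $\chi^2_{W'}\le(1-\lambda')\chi^2_{\rm id}$. Since $\chi^2_{\rm id}>0$ and $\chi^2_{W'}$ is finite, we have $\chi^2_{\rm Eve}>\chi^2_{W'}$ for all $(P,\xi)$. The set of such pairs is compact, so the strict inequality persists for all $p'$ near $p$. Domination in $\chi^2$ divergence for all pairs of input distributions implies the less-noisy order [25]. Fact 4 then gives $S=0$ for $p'$. ∎

## E. A proof of the converse for the source in [8]

*Proof of Theorem 4.* As in [8], let $J\in\{\pm1\}$ be the hidden sign $L$, flipped with probability $1/5$. The matrices $[p(x,y,j)]_{x,y}$ are

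$$
\frac1{18}\begin{pmatrix}4&2\\2&1\end{pmatrix}
\quad\text{and}\quad
\frac1{18}\begin{pmatrix}1&2\\2&4\end{pmatrix}.
$$

Both have rank one. By the product form in Fact 2, $X^n$ and $Y^n$ are independent given $(J^n,F)$.

Eve computes a variable $\zeta$ that equals $\frac53Z$ with probability $18/25$ and equals $0$ otherwise. Thus $\zeta=\frac53L$ with probability $9/25$, and $\zeta=0$ otherwise. It follows that

$$
\mathbb E[\zeta|X,Y]=\tfrac35\,\mathbb E[L|X,Y]=\mathbb E[J|X,Y],
\qquad
\mathbb E[\zeta^2|X,Y]=1=\mathbb E[J^2|X,Y]. \tag{E1}
$$

Fix a protocol with $M\ge2$, and define operators on $A'$ by

$$
O_f(j^n)=\mathbb E\big[\,2\Lambda^1_{Y^n,f}-\mathbb 1\ \big|\ J^n=j^n,F=f\,\big],
$$

with $O_f(j^n)=0$ if the conditioning event has probability zero. These are Hermitian and have norm at most one. By conditional independence, the number

$$
b_m=\mathbb E\operatorname{Tr}\{O_F(J^n)\,\tau^m_{X^n,F}\}
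$$

equals the mean of Bob's observable $2\Lambda^1-\mathbb 1$ when the message is $m$. Reliability therefore gives $b_1-b_2\ge2(1-2\varepsilon)$.

Extend $O_f$ from $\{\pm1\}^n$ to a multilinear polynomial on $\mathbb R^n$ with Hermitian coefficients. Both $O_f$ and $O_f^2$ have degree at most two in each variable. Given $(X^n,Y^n,F)$, the $J_i$ are independent, as are the $\zeta_i$, and their laws do not depend on $F$. So (E1) implies

$$
\mathbb E\big[O_F(\zeta^n)^d\,\big|\,X^n,Y^n,F\big]
=\mathbb E\big[O_F(J^n)^d\,\big|\,X^n,Y^n,F\big],
\qquad d=1,2.
$$

Let Eve measure the observable $O_F(\zeta^n)$ on the captured ciphertext, and let $P_m$ be the distribution of her real outcome $o$ when the message is $m$. The last identity shows that $P_m$ has mean $b_m$ and second moment at most one. Secrecy and the triangle inequality give $\|P_1-P_2\|_1\le4\delta$. By the Cauchy–Schwarz inequality,

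$$
2(1-2\varepsilon)\le\sum_oo\,\big[P_1(o)-P_2(o)\big]
\le\sqrt{\sum_oo^2\big[P_1(o)+P_2(o)\big]}\ \sqrt{\|P_1-P_2\|_1}
\le\sqrt{8\delta}.
$$

This is the claimed inequality $2\varepsilon+\sqrt{2\delta}\ge1$. ∎
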